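# Successive Cancellation Decoding of Polar Codes with Permanent Erasure Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive cancellation decoding of length-$N$ polar codes is studied for binary-input symmetric channels $W$ when each internal message memory element of the tree decoder is, independently with probability $\delta$, permanently stuck at an erasure. Transient erasures are known to destroy polarization. For permanent ones and fixed $\delta<1/2$, it is shown that polarization does happen: asymptotically, the decoder extracts $I(W)$ reliable bits from each channel output that it can still see. If the code may depend on the defects in the top $m$ levels, the optimal limiting frame error rate is attained if and only if $m\to\infty$, however slowly. A code that does not depend on the defects carries $\Theta(N^{1+\log_2(1-\delta)})$ bits at any average frame error rate strictly between $\delta/(1-\delta)$ and $1$. Finally, let $\delta\to0$ with $\log(1/\delta)=N^{o(1)}$, and let the rate be a fixed fraction $\rho\in(1-2^{1-k},1-2^{-k})$ of the remaining capacity. The optimal average frame error rate is then $(2^k-1+o(1))\delta$, whether or not the defects are known. No internal message memory element needs to be protected.

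**Index Terms.** Polar codes, successive cancellation decoding, permanent faults, branching processes.

## I. Introduction

A circuit can fail in two ways. A *transient* fault corrupts one operation, whereas a manufacturing defect is *permanent* and corrupts every operation that uses the damaged component. The theory of faulty decoders, starting with Varshney's study of LDPC codes [2], deals mostly with the first kind. For LDPC codes the distinction has appeared to be minor. Permanently and transiently missing connections give comparable performance [3], and permanent faults can be made to resemble transient ones by varying the assignment of messages to hardware units [4].

For polar codes [5], Balatsoukas-Stimming and Burg [1] analyzed successive cancellation (SC) decoding over the binary erasure channel (BEC), with every write to the internal message memory erased independently with probability $\delta$. They proved that polarization does not happen, and they restored it by protecting a constant fraction of the decoder. However, the tree decoder [6] that they consider reuses its memory heavily, and its root alone is written $N$ times per frame. We ask what this decoder can do when the same erasures are permanent. The question has two versions, since the information set may be adapted to the individual chip or, as in a standard, fixed for all chips.

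Permanent erasures act as a correlated puncturing of the code. Polarization is known for non-stationary channel sequences [7], with a polynomial speed if the transform is rewired [8], and for particular puncturing patterns [9]. These results do not answer our question. For fixed $\delta$, only a vanishing fraction of the positions survives, so an exceptional set of size $o(N)$ may contain every useful channel. Moreover, we cannot rewire the decoder, and the code designer may not know the pattern. Universal constructions [11], [12] handle unknown channels, but they also change the decoder.

*Contribution.* Our results hold for every binary-input memoryless symmetric (BMS) channel $W$ with finite output alphabet and positive capacity. Error rates are averaged over the defects.

1. For fixed $0<\delta<1/2$, polarization happens almost surely on the surviving part of the decoder (Proposition 1).
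2. Almost all of the surviving capacity is achieved by an information set chosen after inspecting a number of memory elements that does not grow with $N$ (Proposition 2).
3. For fixed $0<\delta<1/2$, we find the optimal limiting frame error rate (FER). It is attained exactly when the number of inspected levels tends to infinity (Proposition 3). Inspecting nothing costs at most a constant factor in the number of information bits (Proposition 4).
4. For $\delta\to0$ with $\log(1/\delta)=N^{o(1)}$, we find the optimal FER up to a factor $1+o(1)$ at every fixed fraction of the surviving capacity other than $1/2,3/4,7/8,\ldots$. A fixed information set attains it (Proposition 5).

In particular, at $\delta=c/\log N$ a fixed code has vanishing FER at every rate below $e^{-c}I(W)$. With transient faults, the same unprotected decoder needs $\delta=o(1/N)$ for vanishing FER at any positive rate. The choice of the information set matters: on a noisy channel, Arıkan's choice fails under permanent defects as soon as $\delta\ge N^{-1/2+\epsilon}$ (Proposition 6).

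The proof of Proposition 1 follows the familiar division into rough and fine polarization [13], [14], and it takes its first potential function from [14]. We apply this scheme to channels conditioned on survival, under a change of measure on the indices. Proposition 2 builds on the idea of treating a bad block as an erasure for an outer polar code, which appears in [12]. We iterate that idea over geometrically growing scales inside a single transform.

*Outline.* Section II recalls the facts that we use. Section III defines the defect model and proves polarization. Section IV constructs the information sets. Sections V and VI treat the FER for fixed and vanishing $\delta$, respectively, and Section VII concludes. Auxiliary statements are called properties and are proved in the Appendix.

*Notation.* We write $\log$ for the binary logarithm and set $N=2^n$. Strings over $\{+,-\}$ are in boldface, and $+^j$ and $-^j$ are constant strings of length $j$. The capacity and the Bhattacharyya parameter of a channel $V$ are $I(V)$ and $Z(V)$. The value of the constant $C$ may change from line to line.

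## II. Polar Codes

### A. Channel Transformation

Arıkan's transformation turns two independent BMS channels $V_0,V_1$ into BMS channels $(V_0,V_1)^-$ and $(V_0,V_1)^+$. The following facts are standard [5], [8]:

$$I((V_0,V_1)^-)+I((V_0,V_1)^+)=I(V_0)+I(V_1),\tag{1}$$

$$Z((V_0,V_1)^-)\le Z(V_0)+Z(V_1),\qquad Z((V_0,V_1)^+)=Z(V_0)Z(V_1),\tag{2}$$

$$1-Z(V)\le I(V)\le\sqrt{1-Z(V)^2}.\tag{3}$$

By [14, Theorem 1], there is an absolute constant $c_0\in(0,1]$ such that every BMS channel satisfies

$$I(V)-I((V,V)^-)\ge c_0\,I(V)(1-I(V)).\tag{4}$$

### B. The Tree Decoder

The synthetic channels are indexed by strings $\mathbf s=s_1\cdots s_n$. A code is specified by an information set $\mathcal A\subseteq\{+,-\}^n$. Information bits are uniform, and frozen bits are zero.

The decoder stores log-likelihood ratios (LLRs) in a complete binary tree of memory elements (MEs). The root has depth $0$, and the leaves, at depth $n$, hold the channel outputs. The *top $m$ levels* are the $2^m-1$ MEs at depths $0,\ldots,m-1$. When bit $\mathbf s$ is decoded, an ME at depth $j<n$ holds the result of applying the update rule $s_{n-j}$ to its two children. Thus the last symbols of a string act near the root.

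A frame error occurs if the root LLR of an information bit has the wrong sign or, as in [1], is zero.

## III. SC Decoding with Permanent Defects

### A. Defect Model

Each of the $N-1$ non-leaf MEs is *defective* with probability $\delta$, independently of the others, and is *sound* otherwise. A defective ME always returns the LLR $0$. This describes, for example, a word that has failed a self-test and has been disabled. As in [1], the leaves and the partial sums are fault-free.

We denote the defect pattern by $\omega$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\omega$. To compare different blocklengths, we draw $\omega$ on the infinite binary tree and use its top $n$ levels.

A vertex is *connected* if all of its strict ancestors are sound. Let $L_j$ be the number of connected vertices at depth $j$. The defective decoder produces the same root messages as a fault-free decoder whose unconnected leaves are set to $0$. It is therefore an exact SC decoder for a punctured code, whose synthetic channels we denote by $W_\omega^{\mathbf s}$. By the usual union bound, its FER satisfies

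$$P_e(\mathcal A,\omega)\le U(\mathcal A,\omega)\triangleq\sum_{\mathbf s\in\mathcal A}Z(W_\omega^{\mathbf s}).\tag{5}$$

The decisions depend on only $L_n$ channel outputs. Hence the strong converse [15] gives, for fixed $W$ with $I(W)>0$ and fixed $\gamma>0$,

$$P_e(\mathcal A,\omega)\to1\quad\text{uniformly as }|\mathcal A|\to\infty\text{ with }|\mathcal A|\ge(1+\gamma)I(W)L_n.\tag{6}$$

One synthetic channel involves only one write to each ME. On the BEC, $\mathbb E[Z(W_\omega^{\mathbf s})]$ is therefore exactly the erasure probability computed in [1] for transient faults. The two models differ only in the joint behavior of the bits. Under transient faults the root writes fail independently, so that the FER is at least $1-(1-\delta)^{|\mathcal A|}$.

### B. The Surviving Tree

The sequence $L_j$ is a Galton–Watson process. Its offspring generating function is

$$T_\delta^+(z)=\delta+(1-\delta)z^2,$$

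which is the faulty "$+$" transformation of [1]. Put

$$\lambda\triangleq2(1-\delta),\qquad \xi\triangleq\frac{\delta}{1-\delta}.$$

If $\delta\ge1/2$, the process dies out almost surely, and the FER of every nonempty code tends to $1$.

For $0<\delta<1/2$, we use the following classical facts [16, Ch. I]. The extinction probability is $\xi$, and

$$\mathbb E[L_n]=\lambda^n,\qquad \operatorname{var}[L_n/\lambda^n]\le\frac{2\delta}{1-2\delta}.\tag{7}$$

Moreover, $L_n/\lambda^n$ converges almost surely to a variable $\Lambda$ of mean $1$. This variable has mass $\xi$ at $0$ and no other atom. It is unbounded, because its conditional mean is $(2/\lambda)^j$ when the top $j$ levels are sound.

**Definition 1.** Let $F_{\mathbf s,\omega}$ be the monotone Boolean function of the leaves obtained by placing the constant $0$ at each defective ME, an AND gate at each sound ME with rule $-$, and an OR gate at each sound ME with rule $+$. The string $\mathbf s$ is *alive* if $F_{\mathbf s,\omega}(1,\ldots,1)=1$, and it is *dead* otherwise.

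The next property collects elementary facts about punctured polar codes (compare [10]).

**Property 1.** *For every pattern $\omega$, the following hold.*

(i) $\sum_{\mathbf s}I(W_\omega^{\mathbf s})=I(W)L_n$.

(ii) *If $\mathbf s$ is dead, its root LLR is always $0$. If $W$ is a BEC of capacity $y$, then $W_\omega^{\mathbf s}$ is a BEC whose capacity is the probability that $F_{\mathbf s,\omega}=1$ for independent Bernoulli$(y)$ inputs.*

(iii) *Let the leaves carry arbitrary independent BMS channels. If $F_{\mathbf s,\omega}(x)=1$ and every leaf $v$ with $x_v=1$ has $Z\le\eta$, then the channel at the root has $Z\le2^{|\mathbf s|}\eta$.*

### C. A Weighted Polarization Process

Let $a(\mathbf s)\triangleq\mathbb P[\mathbf s\text{ is alive}]$, with $a(\emptyset)=1$. The two subtrees of the root are independent, so

$$a(\mathbf s-)=\lambda a(\mathbf s)\cdot\frac{a(\mathbf s)}2,\qquad a(\mathbf s+)=\lambda a(\mathbf s)\left(1-\frac{a(\mathbf s)}2\right).\tag{8}$$

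In particular, $\sum_{|\mathbf s|=j}a(\mathbf s)=\lambda^j$. For fixed $\delta>0$, a uniformly drawn long string is thus dead with high probability, and the usual polarization process misses the useful channels.

We draw the string with probability

$$\mathbb Q[\mathbf s]\triangleq a(\mathbf s)/\lambda^{|\mathbf s|}$$

instead. This is a Doob transform of the uniform law. Write $a_j\triangleq a(s_1\cdots s_j)$. By (8), given $s_1,\ldots,s_j$, the next symbol under $\mathbb Q$ is $-$ with probability $a_j/2$. Polarization will proceed at a speed proportional to $a_j$, so we measure time by

$$S_j\triangleq a_0+\cdots+a_{j-1}.$$

Until the end of Section IV, we fix $\delta_0<1/2$ and allow any $\delta\in[0,\delta_0]$. All constants depend only on $\delta_0$, and in particular not on $W$. Put

$$\lambda_0\triangleq2(1-\delta_0),\qquad \sigma\triangleq(\ln\lambda_0)^2/16,\qquad \beta\triangleq\sigma/500.$$

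**Property 2.** *For every $j\ge0$,*

(i) $\sum_{|\mathbf s|=j}\sqrt{a(\mathbf s)}\le C\lambda^j$;

(ii) $\mathbb Q[S_j<\sigma j]\le\lambda_0^{-j/4}$.

We use two potential functions. The first is $\psi(r)\triangleq\sqrt{r(1-r)}$. The second is $\phi(z)\triangleq(5/\ln(1/z))^4$ for $0<z<e^{-5}$, with $\phi(0)=0$ and $\phi(z)=1$ for $z\ge e^{-5}$. Let $c_1\triangleq c_0^2/46$.

**Property 3.**

(i) *The function $\psi$ is concave. If $0<r<1$ and $c_0r(1-r)\le\Delta\le r$, then*
$$\psi(r-\Delta)\le\psi(r)-\psi'(r)\Delta-2c_1\psi(r).$$

(ii) *The function $\phi$ is nondecreasing, concave and subadditive on $[0,\infty)$. For $z,z'\in[0,1]$,*
$$\phi(zz')\le\tfrac1{32}\big(\phi(z)+\phi(z')\big)+\phi(z)\phi(z').$$

### D. Polarization Does Happen

**Proposition 1.** *Let $W$ be a BMS channel, $\delta\le\delta_0$ and $n\ge1$. Let $G_n$ be the number of strings with $Z(W_\omega^{\mathbf s})\le2^{-N^\beta}$. Then*

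$$\mathbb E\,\big|G_n-I(W)L_n\big|\le C\lambda^n/n^2.\tag{9}$$

*In particular, for fixed $0<\delta<1/2$, we have $G_n/\lambda^n\to I(W)\Lambda$ almost surely.*

*Proof.* Define

$$r(\mathbf s)\triangleq\mathbb E\big[I(W_\omega^{\mathbf s})\mid\mathbf s\text{ alive}\big],\qquad u(\mathbf s)\triangleq\mathbb E\big[\phi(Z(W_\omega^{\mathbf s}))\mid\mathbf s\text{ alive}\big].$$

Let $r_j$ and $u_j$ be their values at $s_1\cdots s_j$. Let $\widehat W^{\mathbf s}$ be the BMS channel that draws $\omega$ conditionally on $\mathbf s$ being alive, reveals it, and transmits over $W_\omega^{\mathbf s}$. Its capacity is $r(\mathbf s)$. Jensen's inequality and (3) give

$$u(\mathbf s)\le\phi\big(Z(\widehat W^{\mathbf s})\big)\le\phi\Big(\sqrt{1-r(\mathbf s)^2}\Big).\tag{10}$$

Abbreviate $a(\mathbf s),r(\mathbf s),u(\mathbf s)$ to $a,r,u$. Given that $\mathbf s-$ is alive, $\mathbf s$ is alive in both subtrees of the root. Given that $\mathbf s+$ is alive, $\mathbf s$ is alive in both subtrees with probability $a/(2-a)$. Otherwise it is alive in exactly one, whose channel passes to the root unchanged. In each case the subtrees are conditionally independent.

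*Rough polarization.* Let $\Delta\triangleq r-I((\widehat W^{\mathbf s},\widehat W^{\mathbf s})^-)$. By the preceding description and (1),

$$r(\mathbf s-)=r-\Delta,\qquad r(\mathbf s+)=r+\frac a{2-a}\Delta.$$

These steps have $\mathbb Q$-probabilities $a/2$ and $1-a/2$. Hence $r_j$ is a $\mathbb Q$-martingale with $r_0=I(W)$, and it is absorbed at $0$ and $1$.

For the $-$ step, apply (4) and Property 3(i). For the $+$ step, bound $\psi$ by its tangent. The linear terms cancel, and we get

$$\mathbb E_{\mathbb Q}[\psi(r_{j+1})\mid s_1,\ldots,s_j]\le(1-c_1a_j)\psi(r_j).$$

Thus $\psi(r_j)e^{c_1S_j}$ is a supermartingale. From now on, let $j\triangleq\lfloor\sigma n/2\rfloor$. By Property 2(ii),

$$\mathbb E_{\mathbb Q}[\psi(r_j)]\le e^{-c_1\sigma j}+\lambda_0^{-j/4}\le Ce^{-n/C}.$$

Let $\mathcal H\triangleq\{r_j\ge1/2\}$. Since $r\le\psi(r)$ for $r<1/2$, the martingale property gives

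$$\mathbb Q[\mathcal H]\ge I(W)-Ce^{-n/C}.\tag{11}$$

For $r\ge1/2$ we have $\sqrt{1-r^2}\le2\psi(r)$. By (10) and the concavity of $\sqrt\phi$,

$$\mathbb E_{\mathbb Q}\big[\sqrt{u_j}\,\mathbf 1_{\mathcal H}\big]\le\sqrt{\phi\big(2\,\mathbb E_{\mathbb Q}[\psi(r_j)]\big)}\le C/n^2.\tag{12}$$

*Fine polarization.* By (2) and Property 3(ii),

$$u(\mathbf s-)\le2u,\qquad u(\mathbf s+)\le\frac{2(1-a)u+a(u/16+u^2)}{2-a}.$$

If $u\le1/16$, the second bound is at most $u(1-15a/16)/(1-a/2)$. By the inequality of arithmetic and geometric means, the conditional $\mathbb Q$-mean of the next value of $\sqrt u$ is then at most

$$\sqrt u\left(\frac a{\sqrt2}+\sqrt{\Big(1-\frac a2\Big)\Big(1-\frac{15a}{16}\Big)}\right)\le\sqrt u\left(1+\frac a{\sqrt2}-\frac{23a}{32}\right)\le\sqrt u\,e^{-a/100}.$$

Let $\tau$ be the first time $i\ge j$ with $u_i>1/16$. It follows that

$$Y_i\triangleq\sqrt{u_{i\wedge\tau}}\;e^{(S_{i\wedge\tau}-S_j)/100},\qquad i\ge j,$$

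is a nonnegative supermartingale. By (12) and Markov's inequality, $\mathbb Q[\mathcal H,\,Y_n>1/4]\le C/n^2$.

Let $\mathcal G$ be the set of strings of length $n$ for which $\mathcal H$ holds, $Y_n\le1/4$ and $S_n\ge\sigma n$. By (11) and Property 2(ii),

$$\mathbb Q[\mathcal G]\ge I(W)-C/n^2.$$

On $\mathcal G$ we have $\tau>n$ and $S_n-S_j\ge\sigma n/2$, so that $u_n\le e^{-\sigma n/100}=e^{-5\beta n}$. Since $\phi(2^{-x})\ge x^{-4}$ for $x\ge1$, every $\mathbf s\in\mathcal G$ satisfies

$$\mathbb P\big[Z(W_\omega^{\mathbf s})>2^{-N^\beta}\mid\mathbf s\text{ alive}\big]\le N^{4\beta}e^{-5\beta n}\le N^{-\beta}.$$

*Counting.* Summing over $\mathcal G$, we obtain

$$\mathbb E[G_n]\ge(1-N^{-\beta})\lambda^n\,\mathbb Q[\mathcal G]\ge\big(I(W)-C/n^2\big)\lambda^n.\tag{13}$$

On the other hand, (3) and Property 1(i) give $G_n-I(W)L_n\le N2^{-N^\beta}\le C$ for every $\omega$. These two bounds and the identity $|x|=2\max\{x,0\}-x$ prove (9). The almost sure statement follows because $\sum n^{-2}<\infty$. ∎

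*Remark.* The randomness of the defects is needed. Label the MEs at depth $n-1$ by their paths in $\{0,1\}^{n-1}$, and let the defective MEs be exactly those at this depth whose labels have weight above $w$. If $F_{\mathbf s,\omega}(x)=1$, we can descend from the root through gates of value $1$, taking the child labeled $1$ at every AND gate. So an alive string has at most $w$ symbols $-$ among its last $n-1$. If it has exactly $w$, the ME reached is determined by the string, and on the BEC$(p)$ we get $Z(W_\omega^{\mathbf s})\ge p^2$. Thus at most $2\sum_{i<w}\binom{n-1}i\le\frac w{n-w}L_n$ channels have $Z<p^2$. For $w=\lfloor\alpha n\rfloor$ with small $\alpha>0$, this is far below $(1-p)L_n$, although $L_n$ grows as a power of $N$.

## IV. Choosing the Information Set from the Top Levels

Proposition 1 selects the good channels using the entire pattern $\omega$. We now show that the top levels suffice.

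We cannot simply bound, for each string, the probability that the uninspected defects spoil it. These probabilities do not vanish with $n$, and there are of order $\lambda^n$ strings. Instead, we cut the tree into layers. A failure in a given layer will depend on only a short suffix of the string and one rounded number, so that few events have to be excluded.

Put $\varepsilon_n\triangleq N^22^{-N^{\beta/2}}$.

**Proposition 2.** *Let $W$ be a BMS channel, $\delta\le\delta_0$ and $1\le m\le n/2$. There is an information set $\mathcal A$, depending on $\omega$ only through the top $m$ levels, such that*

$$\mathbb E\,\big||\mathcal A|-I(W)L_n\big|\le C\lambda^n/\sqrt m,\tag{14}$$

$$\mathbb P\big[U(\mathcal A,\omega)>\varepsilon_n\big]\le C\,2^{-2^{\beta m}/2}.\tag{15}$$

*Proof.* Let $b\triangleq\lfloor\log(n/m)\rfloor\ge1$. Set $m_{-1}=0$, $m_i=2^im$ for $0\le i<b$, and $m_b=n$. Layer $i$ consists of the depths $m_{i-1},\ldots,m_i-1$ and has height $\ell_i\triangleq m_i-m_{i-1}$. Then

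$$\ell_0=m,\qquad \ell_i\ge m_i/2\ge2^{i-1}m,\qquad \ell_{i+1}\le m_{i+1}\le8\ell_i.\tag{16}$$

Let $\eta_i\triangleq2^{-2^{\beta\ell_i}}$. For a vertex $v$ at depth $m_{i-1}$, let $\omega(v)$ be the pattern on the part of its subtree that lies in layer $i$. For a BMS channel $V$ and $\mathbf t\in\{+,-\}^{\ell_i}$, define

$$g_i(V,\mathbf t)\triangleq\mathbb P\big[Z(V_{\omega(v)}^{\mathbf t})\le\eta_i\big].$$

Applying (13) at length $2^{\ell_i}$ gives, uniformly in $V$,

$$\sum_{\mathbf t}(1-\eta_i)\,g_i(V,\mathbf t)\ge\lambda^{\ell_i}\big(I(V)-C/\ell_i^2\big).\tag{17}$$

*Construction.* Write a string as $\mathbf s=\mathbf t_b\cdots\mathbf t_0$ with $|\mathbf t_i|=\ell_i$, so that $\mathbf t_i$ acts in layer $i$. Starting from $V_b\triangleq W$, define for $i=b,\ldots,0$

$$y_i\triangleq\frac{\big\lfloor\ell_i(1-\eta_i)\,g_i(V_i,\mathbf t_i)\big\rfloor}{\ell_i},\qquad V_{i-1}\triangleq\text{the BEC of capacity }y_i.$$

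The number $y_i$ depends on $\mathbf t_b\cdots\mathbf t_i$ but not on $\omega$.

For $v$ at depth $m_{i-1}$, let $X_i(v)$ be the indicator of the event

$$Z\big((V_i)_{\omega(v)}^{\mathbf t_i}\big)\le\eta_i.$$

We define $\mathcal A$ as the set of strings for which $X_0(\mathrm{root})=1$. It depends only on the defects in layer $0$.

*Expected size.* We first claim that

$$(1-\eta_i)\,g_i(V_i,\mathbf t_i)\le\mathbb E\Big[I\big((V_i)_{\omega(v)}^{\mathbf t_i}\big)\Big]\le a(\mathbf t_b\cdots\mathbf t_i).\tag{18}$$

The first inequality follows from (3). For $i=b$, the second holds because dead strings have capacity $0$. For $i<b$, the middle term is the probability that $F_{\mathbf t_i,\omega(v)}=1$ for random $\omega(v)$ and independent Bernoulli$(y_{i+1})$ inputs. The right-hand side is the same probability with input parameter $a(\mathbf t_b\cdots\mathbf t_{i+1})$, which is at least $y_{i+1}$ by downward induction. Monotonicity proves (18).

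Let $n_i\triangleq\ell_b+\cdots+\ell_i$, and let $\Sigma_i\triangleq\lambda^{-n_i}\sum y_i$, where the sum runs over $\mathbf t_b\cdots\mathbf t_i$. Inequality (18) has two consequences.

First, the rounding in $y_i$ loses at most $\min\{1/\ell_i,a\}\le\sqrt{a/\ell_i}$, where $a=a(\mathbf t_b\cdots\mathbf t_i)$. By Property 2(i), the total rounding loss in $\Sigma_i$ is at most $C/\sqrt{\ell_i}$.

Second, $y_i>0$ implies $a\ge1/\ell_i$. Hence

$$\big|\{\mathbf t_b\cdots\mathbf t_i:\ y_i>0\}\big|\le\ell_i\lambda^{n_i}.\tag{19}$$

By (17), $\Sigma_b\ge I(W)-C/\sqrt{\ell_b}$. For $i<b$, we sum (17) over the strings $\mathbf t_b\cdots\mathbf t_{i+1}$ with $y_{i+1}>0$. With (19) and (16), this gives

$$\Sigma_i\ge\Sigma_{i+1}-\frac{C\ell_{i+1}}{\ell_i^2}-\frac C{\sqrt{\ell_i}}\ge\Sigma_{i+1}-\frac {9C}{\sqrt{\ell_i}}.$$

The losses are bounded by a geometric series. Since $\mathbb P[\mathbf s\in\mathcal A]=g_0(V_0,\mathbf t_0)\ge y_0$, we conclude that

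$$\mathbb E|\mathcal A|\ge\lambda^n\Sigma_0\ge\lambda^n\big(I(W)-C/\sqrt m\big).\tag{20}$$

*Reliability.* Let $i<b$, let $v$ have depth $m_{i-1}$, and let $v'$ range over its descendants at depth $m_i$. We say that $\mathbf s$ has a *violation* at $v$ if

$$X_i(v)=1\quad\text{and}\quad F_{\mathbf t_i,\omega(v)}\big((X_{i+1}(v'))_{v'}\big)=0.\tag{21}$$

The variables $X_{i+1}(v')$ are independent of each other and of $\omega(v)$, and their mean is at least $y_{i+1}$. By monotonicity and Property 1(ii), the conditional probability of the second condition given $\omega(v)$ is at most $Z((V_i)_{\omega(v)}^{\mathbf t_i})$. This is at most $\eta_i$ when $X_i(v)=1$. So (21) has probability at most $\eta_i$.

The event (21) is specified by $v$, $\mathbf t_i$, $\mathbf t_{i+1}$ and $V_{i+1}$, since the last two determine $V_i$. There are $2^{m_{i+1}}\le2^{8\ell_i}$ choices of the first three. The channel $V_{i+1}$ is $W$ if $i+1=b$, and otherwise it is one of $\ell_{i+2}+1\le65\ell_i$ erasure channels. Let $\mathcal V$ be the event that some string has a violation somewhere. Then

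$$\mathbb P[\mathcal V]\le\sum_{i<b}65\,\ell_i2^{8\ell_i}\eta_i\le\sqrt{\eta_0}\sum_{i<b}65\,\ell_i2^{8\ell_i}\sqrt{\eta_i}\le C\sqrt{\eta_0}.\tag{22}$$

The last sum is bounded because $\eta_i$ decays doubly exponentially in $\ell_i$, and each integer occurs at most twice among the $\ell_i$.

Suppose that $\mathcal V$ does not occur, and let $\mathbf s\in\mathcal A$. Every $X_i(v)$ with $i<b$ is then at most the value of the function in (21). Composing these inequalities from the root downwards shows that $F_{\mathbf t_{b-1}\cdots\mathbf t_0,\omega}$ equals $1$ at the input $(X_b(v))_v$.

Since $V_b=W$, the equality $X_b(v)=1$ says that the actual channel at $v$ has $Z\le\eta_b$. Property 1(iii) and $\ell_b\ge n/2$ now give $Z(W_\omega^{\mathbf s})\le N2^{-N^{\beta/2}}$. Hence $U(\mathcal A,\omega)\le\varepsilon_n$ outside $\mathcal V$, which proves (15).

*Deviation of the size.* Outside $\mathcal V$, (3) and Property 1(i) give $|\mathcal A|-I(W)L_n\le\varepsilon_n\le C$. Moreover, $\mathbf s\in\mathcal A$ requires $y_1>0$, so that $|\mathcal A|\le8m2^m\lambda^n$ always, by (19). Therefore

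$$\mathbb E\max\{|\mathcal A|-I(W)L_n,\,0\}\le C+Cm2^m\sqrt{\eta_0}\,\lambda^n,$$

which is at most a constant times $\lambda^n/\sqrt m$. Together with (20), this proves (14). ∎

## V. Frame Error Rate for a Fixed Defect Probability

From now on, $W$ is a fixed BMS channel with $I(W)>0$. The mean surviving capacity is $I(W)\lambda^n$ bits per frame. For $\rho>0$, let

$$K\triangleq\lceil\rho I(W)\lambda^n\rceil.$$

**Definition 2.** $P_{n,m}(\rho)$ is the minimum of $\mathbb E[P_e(\mathcal A,\omega)]$ over all rules that choose a set $\mathcal A$ of size $K$ from the state of the top $m$ levels.

Thus $m=0$ means one code for all chips, and $m=n$ means the best code for each chip. Clearly $P_{n,m}$ is nonincreasing in $m$.

### A. The Optimal Limit

**Proposition 3.** *Fix $0<\delta<1/2$ and $\rho>0$. For every sequence $0\le m_n\le n$,*

$$\liminf_{n\to\infty}P_{n,m_n}(\rho)\ge\mathbb P[\Lambda<\rho].$$

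*Moreover, $P_{n,m_n}(\rho)\to\mathbb P[\Lambda<\rho]$ if and only if $m_n\to\infty$.*

*Proof.* By (6), the FER tends to $1$ almost surely on $\{\Lambda<\rho\}$. It equals $1$ whenever an information string is dead. Hence every sequence of rules satisfies

$$\mathbb E[P_e]\ge\mathbb P[\Lambda<\rho]+\mathbb P[\Lambda>\rho,\ \mathcal A\text{ contains a dead string}]-o(1).\tag{23}$$

This proves the first claim.

Suppose that $m_n\to\infty$. Apply Proposition 2 with $m=\min\{m_n,\lfloor n/2\rfloor\}$. Then $|\mathcal A|/\lambda^n\to I(W)\Lambda$ and $U(\mathcal A,\omega)\to0$ in probability. We use $K$ strings of $\mathcal A$ if there are that many, and any $K$ strings otherwise. The average FER is at most $\mathbb P[\Lambda\le\rho]+o(1)$, and $\Lambda$ has no atom at $\rho$.

For the converse, it suffices to fix $m$ and to bound the second term of (23) away from $0$, uniformly over all rules and all large $n$. Let $\mathcal T$ be the event that the top $m$ levels are sound, and let $\mathcal A$ be the set used on $\mathcal T$. Since $\Lambda$ is unbounded, $\kappa\triangleq\mathbb P[\mathcal T,\Lambda>\rho]$ is positive.

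If some $\mathbf s\in\mathcal A$ has $a(\mathbf s)<\kappa/2$, the second term is at least $\kappa/2$. So assume that there is no such string.

Consider the strings in $\mathcal A$ of the form $\mathbf w\,{+^j}\,\mathbf t$ with $|\mathbf t|=m$. By (8), they satisfy $a(\mathbf w)\ge\kappa\lambda^{-j-m}/2$. By Property 2(i), there are at most

$$C\,2^m\kappa^{-1/2}\lambda^{n-(j+m)/2}$$

of them. We fix $j$, independently of $n$, so that this is less than $K$. Then some $\mathbf s\in\mathcal A$ applies the rule $-$ at one of the depths $m,\ldots,m+j-1$.

Let $\mathcal E$ be the following event. In the subtree of each vertex at depth $m$, restricted to the depths $m,\ldots,m+j$, the leftmost path is sound and all other MEs are defective. On $\mathcal E$, each of these paths contains an AND gate of $\mathbf s$ with a defective child, so $\mathbf s$ is dead.

Given $\mathcal T\cap\mathcal E$, the variable $\Lambda$ is a positive multiple of a sum of $2^{m+1}$ independent copies of the unconditioned limit. Thus $\mathbb P[\mathcal T,\mathcal E,\Lambda>\rho]>0$. This probability does not depend on $n$, and it is a lower bound on the second term of (23). ∎

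### B. One Code for All Chips

Proposition 3 shows that a fixed code is strictly suboptimal. The next result shows that its FER nevertheless approaches the floor $\xi$ with the optimal exponent as $\rho\to0$. The lower bound is a classical small-value estimate for $\Lambda$ [17], whose short proof we include.

**Proposition 4.** *Fix $0<\delta<1/2$, and let $\theta\triangleq\log(1/(2\delta))/\log\lambda$. There are $c,C>0$, depending on $\delta$ and $W$, such that for $0<\rho\le1$,*

$$\xi+c\rho^\theta\le\lim_{n\to\infty}P_{n,n}(\rho)<\limsup_{n\to\infty}P_{n,0}(\rho)\le\xi+C\rho^\theta.$$

*Proof.* The middle inequality was proved in Proposition 3. Note that $(2\delta)^j=\lambda^{-\theta j}$.

For the lower bound, choose $B\ge1$ with $\mathbb P[0<\Lambda<B]>0$. Let $j\ge0$ be the smallest integer with $B\lambda^{-j}\le\rho$. The variable $\lambda^j\Lambda$ is a sum of $L_j$ independent copies of $\Lambda$. Requiring exactly one copy to be nonzero gives

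$$\mathbb P[0<\Lambda<\rho]\ge\mathbb E\big[L_j\xi^{L_j-1}\big]\,\mathbb P[0<\Lambda<B].$$

The expectation is the derivative of the $j$-th iterate of $T_\delta^+$ at its fixed point $\xi$. It equals $(2\delta)^j\ge(\rho/(\lambda B))^\theta$.

For the upper bound, we first find a fixed code that works on a positive fraction of the chips. By (7) and the Paley–Zygmund inequality, $\mathbb P[L_n\ge\lambda^n/2]\ge2q$ for some $q>0$ and all $n$. Take $m$ large but fixed in Proposition 2. For every $n\ge2m$, with probability at least $q$, its set satisfies

$$|\mathcal A|\ge I(W)\lambda^n/4\quad\text{and}\quad U(\mathcal A,\omega)\le\varepsilon_n.$$

This set takes at most $2^{2^m}$ values. Hence there are deterministic sets $\mathcal B_n$ and a constant $z_0\in(\xi,1)$ such that

$$|\mathcal B_n|\ge I(W)\lambda^n/4,\qquad \mathbb P[U(\mathcal B_n,\omega)>\varepsilon_n]\le z_0.$$

We may assume that $\rho\le1/4$. Let $j$ be the largest integer with $\lambda^{-j}\ge4\rho$, and append $+^j$ to every string of $\mathcal B_{n-j}$. This gives at least $K$ strings, of which we keep $K$.

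By (2), the FER is at most $\varepsilon_{n-j}$ as soon as one connected vertex at depth $j$ has a subtree on which $U(\mathcal B_{n-j},\cdot)\le\varepsilon_{n-j}$. There is no such vertex with probability at most $z_j\triangleq\mathbb E[z_0^{L_j}]$. Since $z_{i+1}=T_\delta^+(z_i)$,

$$z_{i+1}-\xi=(z_i-\xi)\big(2\delta+(1-\delta)(z_i-\xi)\big).$$

The last factor is below $1$ for $i=0$ and decreases with $i$. So $z_i-\xi$ is summable, and multiplying the factors gives $z_j-\xi\le C(2\delta)^j\le C(4\lambda\rho)^\theta$. ∎

By Propositions 3 and 4, for any target average FER in $(\xi,1)$, the largest fixed code has

$$\Theta(\lambda^n)=\Theta\big(N^{1+\log(1-\delta)}\big)$$

information bits. For a target below $\xi$ and large $n$, not even one bit can be sent, since $\mathbb P[L_n=0]\to\xi$. Under transient faults, by comparison, the number of bits stays bounded for every target below $1$.

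## VI. Frame Error Rate for a Vanishing Defect Probability

### A. The Exact Error Floor

When $\delta$ is small, the top levels are usually sound, and we can fix the set that Proposition 2 chooses in that case. To reach the optimal FER, we combine this set with a single parity check at the top of the tree. For a fixed set $\mathcal B$, let

$$\overline U(\mathcal B)\triangleq\mathbb E\min\{1,U(\mathcal B,\omega)\}.$$

**Property 4.** *Let $\mathcal B\subseteq\{+,-\}^{n-k}$, and let $\mathcal A$ consist of all strings $\mathbf s\mathbf t$ with $\mathbf s\in\mathcal B$, $|\mathbf t|=k$ and $\mathbf t\ne-^k$. Then*

$$\mathbb E[P_e(\mathcal A,\omega)]\le(2^k-1)\left(\delta+\binom{2^k}2\overline U(\mathcal B)^2\right).$$

**Proposition 5.** *Let $\delta=\delta_n>0$ satisfy $\delta\to0$ and $\log(1/\delta)=N^{o(1)}$. Fix an integer $k\ge1$ and $\rho\in(1-2^{1-k},\,1-2^{-k})$. Then, uniformly in $0\le m\le n$,*

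$$P_{n,m}(\rho)=\big(2^k-1+o(1)\big)\,\delta.$$

*Proof.* It suffices to bound $P_{n,0}$ from above and $P_{n,n}$ from below. Let $n'\triangleq n-k$. We have $\lambda^k\to2^k$, and by (7), $L_{n'}/\lambda^{n'}\to1$ in probability.

For the upper bound, apply Proposition 2 at length $2^{n'}$, with $\delta_0=1/4$ and with

$$h\triangleq\big\lfloor\min\{n'/2,\ \tfrac14\log(1/\delta)\}\big\rfloor$$

inspected levels. Note that $h\to\infty$. Let $\mathcal B$ be the deterministic set chosen when these levels are sound. They are sound with probability at least $1-2^h\delta\ge1-\delta^{3/4}$. Therefore (14) implies

$$|\mathcal B|=(I(W)+o(1))\lambda^{n'}.$$

By the assumptions on $\delta$, we have $2^{\beta h}/\log(1/\delta)\to\infty$ and $\varepsilon_{n'}=o(\delta)$. So (15) gives

$$\overline U(\mathcal B)\le\delta^{3/4}+C\,2^{-2^{\beta h}/2}+\varepsilon_{n'}=o(\sqrt\delta).$$

The set of Property 4 has $(1-2^{-k}+o(1))I(W)\lambda^n$ elements, which exceeds $K$ for large $n$. Its average FER is at most $(2^k-1+o(1))\delta$. The proof of Property 4 uses only (5), so the same bound holds for a subset of size $K$.

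For the lower bound, let $v$ be one of the $2^k-1$ MEs in the top $k$ levels. Consider the event that $v$ is the only defective ME in these levels. These events are disjoint, and each has probability $(1-o(1))\delta$.

On each of them, at most $2^k-2$ vertices at depth $k$ are connected. Their subtrees are independent of the event. With conditional probability $1-o(1)$, we therefore have

$$L_n\le(1-2^{1-k}+o(1))\lambda^n.$$

Since $\rho>1-2^{1-k}$, (6) shows that the FER is then $1-o(1)$ for every information set of size $K$. Summing over $v$ completes the proof. ∎

The values $\delta,3\delta,7\delta,\ldots$ are, to first order, the results of applying the faulty "$-$" transformation of [1] repeatedly to the fixed point $\xi$. These are the steps of the staircase that [1] observed for the erasure probabilities of *individual bits*. Under permanent defects, a suitable code achieves the same values for the *entire frame*.

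If $\delta=c/\log N$ with $c>0$, then $\lambda^n/N\to e^{-c}$. By Proposition 5, fixed codes have vanishing average FER at every rate below $e^{-c}I(W)$. By (6) and (7), the average FER tends to $1$ at every higher rate, even if the defects are known.

### B. The Usual Information Set

**Proposition 6.** *Fix $W$ with $0<I(W)<1$, a rate $R\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $\mathcal A$ consist of the $\lceil RN\rceil$ strings with the smallest fault-free Bhattacharyya parameters. If $\delta\ge N^{-1/2+\epsilon}$, then $\mathbb E[P_e(\mathcal A,\omega)]\to1$.*

*Proof.* Let $j\triangleq\lfloor(1-\epsilon)n/2\rfloor$ and $\mathbf s\triangleq{+^{n-j}}\,{-^j}$. By (2), the fault-free parameter of $\mathbf s$ is at most $2^jZ(W)^{2^{n-j}}$. For large $n$, this is below $2^{-N^{1/2+\epsilon/4}}$.

By [13], if $I(W)<1$ and $\gamma>1/2$, only $o(N)$ strings have a parameter below $2^{-N^\gamma}$. Hence $\mathbf s\in\mathcal A$ for large $n$. This string is dead if any ME in the top $j$ levels is defective, which has probability $1-(1-\delta)^{2^j-1}\to1$. ∎

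### C. Numerical Example

The constants in Propositions 1 and 2 are not optimized and are of no use at practical lengths. Property 4, however, is explicit.

Take $N=1024$ and $\delta=10^{-6}$, as in [1], and let $k=2$. Let $\mathcal B$ be any information set of length $256$ whose fault-free union bound is at most $10^{-4}$. Then

$$\overline U(\mathcal B)\le255\,\delta+10^{-4}=3.55\cdot10^{-4}.$$

The resulting code carries $K=3|\mathcal B|$ bits with an average FER below $5.3\cdot10^{-6}$. Under transient faults, every code of this size has an FER of at least $1-(1-\delta)^K\approx K\cdot10^{-6}$.

## VII. Conclusion

In the SC tree decoder, permanent and transient erasures give the same average statistics for each bit and very different frame error rates. For independent permanent defects of fixed probability $\delta<1/2$, polarization happens on the surviving tree, and inspecting its top levels suffices to use almost all of its capacity. When $\delta$ vanishes, under the conditions of Proposition 5, one code for all chips is as good to first order as a code designed for each chip.

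We have not determined the exact FER of the best fixed code at constant $\delta$, and we make no claim about the complexity of finding our information sets. Defects that return wrong values, and defects in the partial sum memory, are outside the present model.

## Appendix: Proofs of Properties 1–4

*Proof of Property 1.* We use induction on the height of the tree. All claims are immediate for a single leaf. They also hold if the root is defective, since then $L_n=0$, $F_{\mathbf s,\omega}=0$ and the LLR is $0$. Suppose that the root is sound.

(i) This follows from (1), because $L_n$ is the sum of the counts of the two subtrees.

(ii) The rule $-$ outputs $0$ if either input is $0$, and the rule $+$ outputs $0$ if both are. On the BEC, with correct partial sums, these are the only ways to obtain $0$.

(iii) At an AND gate, both children have value $1$, and by (2) the bound on $Z$ at most doubles. At an OR gate, some child has value $1$, and by (2) the output has no larger $Z$ than that child. ∎

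*Proof of Property 2.* By (8),

$$\mathbb E_{\mathbb Q}\big[a_{j+1}^{-1/2}\mid s_1,\ldots,s_j\big]=\frac{\sqrt{a_j/2}+\sqrt{1-a_j/2}}{\sqrt{\lambda a_j}}\le\frac{1+\sqrt{a_j}}{\sqrt{\lambda_0a_j}}.\tag{24}$$

(i) Taking expectations gives $\mathbb E_{\mathbb Q}[a_{j+1}^{-1/2}]\le\lambda_0^{-1/2}(\mathbb E_{\mathbb Q}[a_j^{-1/2}]+1)$. Since $\lambda_0>1$, these expectations are bounded. The sum in question equals $\lambda^j\,\mathbb E_{\mathbb Q}[a_j^{-1/2}]$.

(ii) By (24),

$$M_j\triangleq a_j^{-1/2}\,\lambda_0^{j/2}\exp\Big(-\sum_{i<j}\sqrt{a_i}\Big)$$

is a supermartingale with $M_0=1$. If $S_j<\sigma j$, the Cauchy–Schwarz inequality gives $\sum_{i<j}\sqrt{a_i}\le j\sqrt\sigma=\frac j4\ln\lambda_0$. Since $a_j\le1$, we then have $M_j\ge\lambda_0^{j/4}$. Markov's inequality completes the proof. ∎

*Proof of Property 3.* (i) We have $\psi''=-1/(4\psi^3)$. By concavity, the gap $\psi(r)-\psi'(r)\Delta-\psi(r-\Delta)$ is nondecreasing in $\Delta\ge0$, so we may take $\Delta=c_0\psi(r)^2$. For $x\in[r-\Delta,r]$ we then have $x\le r$ and $1-x\le2(1-r)$, so that $\psi(x)\le\sqrt2\,\psi(r)$. By Taylor's theorem, the gap is at least

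$$\frac{\Delta^2}{16\sqrt2\,\psi(r)^3}\ge\frac{c_0^2}{23}\,\psi(r).$$

(ii) Write $t=\ln(1/z)$. The second derivative of $t^{-4}$ with respect to $z$ is $4t^{-6}(5-t)/z^2$, which is nonpositive for $t\ge5$. So $\phi$ is continuous, increasing and concave on $[0,e^{-5}]$, and it is constant afterwards. It is thus concave on $[0,\infty)$. Since $\phi(0)=0$, it is subadditive.

If $\phi(z')=1$, then $\phi(zz')\le\phi(z)=\phi(z)\phi(z')$, and the case $\phi(z)=1$ is symmetric. The case $zz'=0$ is trivial. Otherwise, with $t'=\ln(1/z')$, the convexity of $t^{-4}$ gives

$$\phi(zz')=\frac1{16}\left(\frac5{(t+t')/2}\right)^4\le\frac{\phi(z)+\phi(z')}{32}.\qquad∎$$

*Proof of Property 4.* The top $k$ levels contain a defect with probability at most $(2^k-1)\delta$. Suppose that they are sound. For $v$ at depth $k$, let $z_v(\mathbf s)$ be the Bhattacharyya parameter of channel $\mathbf s$ in the subtree of $v$.

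By (2), $Z(W_\omega^{\mathbf s\mathbf t})\le\sum_vz_v(\mathbf s)$ for every $\mathbf t$. For $\mathbf t\ne-^k$, we claim that

$$Z(W_\omega^{\mathbf s\mathbf t})\le\sum_{v<v'}z_v(\mathbf s)z_{v'}(\mathbf s).\tag{25}$$

If $\mathbf t$ ends in $+$, multiply the linear bounds for the two halves of the tree. If it ends in $-$, apply (25) inductively to the two halves and add.

Put $U_v\triangleq\sum_{\mathbf s\in\mathcal B}z_v(\mathbf s)$. The sum $\sum_{\mathbf s\in\mathcal B}z_v(\mathbf s)z_{v'}(\mathbf s)$ is at most each of $U_v$, $U_{v'}$ and $U_vU_{v'}$. Its minimum with $1$ is therefore at most $\min\{1,U_v\}\min\{1,U_{v'}\}$. By (5), (25) and the subadditivity of $\min\{1,\cdot\}$,

$$P_e(\mathcal A,\omega)\le(2^k-1)\sum_{v<v'}\min\{1,U_v\}\min\{1,U_{v'}\}.$$

The subtrees are independent of each other and of the top levels, so each term has mean $\overline U(\mathcal B)^2$. ∎
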